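# Error Exponents of Manifold-Adaptive Dimension Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of intrinsic dimension compute a local estimate at every data point and then pool the results. We ask how reliable the pooled answer is for the $k$-nearest-neighbor estimator of Farahmand, Szepesvári and Audibert, which pools by voting or by averaging. Let $n$ points be drawn from any density on a $d$-dimensional $C^1$ submanifold of $\mathbb R^D$, with $d\ge2$. If $k$ exceeds a constant multiple of $d^2$ and $k/n$ is small, the vote is wrong with probability $e^{-\Theta(n)}$. The constants in the exponent are universal: they depend on none of $d$, $D$, $k$, the manifold or the density. Averaging, in contrast, is wrong with probability $\exp(-\Theta_d(n\ln D/D))$ for large $k$ and $D$, so its exponent is not manifold-adaptive. Finally, voting with fixed $k$ passes from inconsistent to consistent at $k=\kappa d+O(1)$, where $\kappa\approx5.44$. The main tool is a dimension-free Pinsker-type inequality for spherical means.

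## 1. Introduction

The dimension of a data manifold can be read from the speed at which small balls fill with points. A single ball gives a noisy reading, so practical methods take one at every data point and combine them. The readings share data and are therefore dependent, and it is not obvious how much confidence combining them buys.

Farahmand et al. (2007) proposed two ways of combining their local estimates, a vote and a truncated average. They announced the bounds

$$\mathbb P(\hat d_{\rm vote}\ne d)\le e^{-c'n/(c^dk)^2},\qquad \mathbb P(\hat d_{\rm avg}\ne d)\le e^{-c''n/(Dc^dk)^2},\tag{1}$$

obtained from bounded differences and a covering by cones, and deferred the proofs. The bounds deteriorate exponentially in $d$, and they do not tend to zero for the choice $k=\sqrt n$ suggested in the same paper. They also favor voting, which did much worse in the experiments. This led the authors to suspect that the second bound was too cautious.

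In this paper we determine the order of both exponents. Some loss in $d$ looks unavoidable, since telling $d$ from $d-1$ requires relative accuracy $1/d$. Treating the sample as $n/k$ independent neighborhoods, each giving variance $d^2/k$, suggests the exponent $n/d^2$ (Dutta et al., 2026, use this variance heuristic for a related estimator). We show that voting loses nothing: its exponent is of order $n$. The exponent of averaging does decay with $D$. We also find a threshold in $k$ that agrees with the reported failures of voting.

The closest later work is by Benkő et al. (2022). They found the limit law of one local estimate, proposed pooling by the median, and computed the law of the median as if the local estimates were independent. Limit theorems for related estimators were proved by Penrose and Yukich (2013) and Ong et al. (2026). Large deviations of nearest-neighbor functionals have been studied in fixed dimension (e.g., Hirsch and Willhalm, 2023). Kim et al. (2019) obtained superexponential error for a different estimator, based on traveling salesman paths and tuned to known reach and volume constants. Our lower bounds concern voting and averaging, and are not minimax bounds. For these two estimators we know of no earlier improvement on (1) and no lower bound.

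## 2. Algorithm

Let $X_1,\dots,X_n\in\mathbb R^D$ be independent with law $\mu$, and let $k<n$ be even. Write $r_l(i)$ for the distance from $X_i$ to its $l$th nearest neighbor among the other points. The local estimate is

$$\hat d_i=\frac{\ln2}{\ln\big(r_k(i)/r_{k/2}(i)\big)}\in(0,\infty].$$

With $[\cdot]$ denoting rounding and $a\wedge b=\min(a,b)$, the pooled estimates are

$$\hat d_{\rm vote}=\operatorname*{arg\,max}_{j\in\mathbb N^+}\#\{i:[\hat d_i]=j\},\qquad \hat d_{\rm avg}=\Big[\frac1n\sum_{i=1}^n(\hat d_i\wedge D)\Big].$$

Ties are broken in favor of the smaller index.

## 3. Main Results

Throughout, $c,C$ are positive universal constants, and $c_d,C_d$ depend only on $d$. Their values may change from line to line. All three theorems are stated under the following condition.

**Assumption 1.** *The law $\mu$ has a density with respect to the volume measure of an embedded $d$-dimensional $C^1$ submanifold $M\subset\mathbb R^D$.*

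We need neither compactness nor bounds on the curvature or the density.

**Theorem 1.** *There is $p_0=p_0(\mu)>0$ such that, if $Cd^2\le k\le p_0n$, then with probability at least $1-e^{-cn}$ more than half of the $[\hat d_i]$ equal $d$. If also $d\ge2$, then*

$$e^{-Cn}\le\mathbb P(\hat d_{\rm vote}\ne d)\le e^{-cn}.$$

*The same bounds hold for the rounded median of the $\hat d_i$.*

The geometry thus affects only the sample size at which the bound starts to apply. In particular, the theorem covers $k\sim\sqrt n$ for all large $n$. The threshold $p_0$ is not explicit and may be very small.

**Theorem 2.** *Let $D\ge C_d$. There is $p_0=p_0(\mu,D)>0$ such that, if $C_d\le k\le p_0n$, then*

$$\exp\Big(-C_d\frac{n\ln D}{D}\Big)\le\mathbb P(\hat d_{\rm avg}\ne d)\le\exp\Big(-c_d\frac{n\ln D}{D}\Big).$$

So the factor $D^{-2}$ in (1) should be $\ln D/D$. Padding the data with zero coordinates changes no local estimate, yet it drives the exponent of averaging to zero.

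Voting has a weakness of its own when $k$ is small. Let $\kappa=2(2-\ln2)/(\ln2)^2=5.44\ldots$

**Theorem 3.** *Fix $k$ and let $n\to\infty$. Then $\mathbb P(\hat d_{\rm vote}=d)$ tends to $1$ if $k\ge\kappa d+C$, and to $0$ if $k\le\kappa d-C$. For every $k$, the limiting share of correct votes is at most $C\sqrt k/d$.*

The last statement shows that the correct majority in Theorem 1 requires $k$ to be at least of order $d^2$.

## 4. Proofs

Theorems 1 and 2 follow from six lemmas. The lemmas and Theorem 3 are proved in the appendix.

We first remove the manifold. Let $Y_1,\dots,Y_n$ be independent with the uniform law $\lambda$ on the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, and let $s_l=s_l(i)$ be their nearest-neighbor distances. Fix $0<\epsilon\le1/(200d^2)$, put $b=\lfloor\epsilon k\rfloor$, and define

$$d_i^-=\frac{\ln2}{\ln(s_{k+b}/s_{k/2-b})+2\epsilon},\qquad d_i^+=\frac{\ln2}{\big(\ln(s_{k-b}/s_{k/2+b})-2\epsilon\big)_+}.$$

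From now on $k/n$ is below a threshold depending on $\mu$, $D$ and $\epsilon$. In particular, $n$ is as large as we need.

**Lemma 1.** *The two samples can be coupled so that, with probability at least $1-e^{-n/\epsilon}$, we have $d_i^-\le\hat d_i\le d_i^+$ for all but $\epsilon n$ indices.*

Let $\theta=1/(100d)$ and $1\le d'\le d$. Call $i$ *$d'$-regular* if, for some $a>0$,

$$|a\,s_l(i)^{d'}-l/k|\le\theta\quad\text{for } l=k/2\pm b,\ k\pm b.$$

Taking logarithms gives $|d'/d_i^\pm-1|\ln2\le4(\theta+\epsilon)+2d\epsilon\le0.07/d$. Hence

$$i\text{ is $d'$-regular}\ \Longrightarrow\ |d_i^\pm-d'|\le1/8.\tag{2}$$

Regularity means that neighbor counts are proportional to volume, up to a relative error of order $1/d$. Doubling the volume of a ball changes its radius only by the factor $2^{1/d}$. The next lemma shows that so small a change of radius supplies exactly the factor $1/d$ we need.

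For a probability density $f$ on $\mathbb T$, let $H(f)=\int f\ln f$. Let $S_rf(x)=\mathbb Ef(x+rU)$, where $U$ is uniform on the unit sphere of $\mathbb R^d$.

**Lemma 2.** *For every $d$, every density $f$ and all $r,r'>0$,*

$$\|S_rf-S_{r'}f\|_1\le40\Big(\Big|\ln\frac{r'}r\Big|+\frac1d\Big)\Big(\sqrt{H(f)}+H(f)\Big).$$

Dimension-free $L^2$ bounds of this kind come from Fourier multiplier estimates (Bourgain, 1986). Here only the entropy of $f$ is controlled. Our proof uses the monotonicity of entropy increments of a random walk (Kaimanovich and Vershik, 1983). It bounds the effect of a shift by such an increment, as in Benjamini et al. (2015).

As in Marton's (1986) approach to concentration, we condition on the bad event and study the resulting law. Let $\mathbb Q$ be any law of $(Y_1,\dots,Y_n)$ with $\mathrm{KL}(\mathbb Q\|\lambda^n)\le hn$. Conditioning on an event of probability $e^{-hn}$ produces such a law.

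**Lemma 3.** *If $k\ge Cd^2$, then*

$$\frac1n\sum_i\mathbb Q(i\text{ is not $d$-regular})\le C\sqrt h+Ce^{-ck/d^2}.$$

**Lemma 4.** *There is a universal $\zeta>0$ such that, if $d\ge2$ and $k\ge Cd^2$, then with $\lambda^n$-probability at least $\zeta^n/2$, at least $3n/4$ indices are $(d-1)$-regular.*

*Proof of Theorem 1.* Condition on the event that at least $n/4$ indices are not $d$-regular. If $k/d^2$ exceeds a large constant, Lemma 3 gives $1/4\le C\sqrt h+1/8$. So $h\ge c$, and the event has probability at most $e^{-cn}$. By (2) and Lemma 1, at least $(3/4-\epsilon)n$ votes go to $d$, except with probability $e^{-cn}+e^{-n/\epsilon}$.

In the same way, Lemma 4 gives a majority for $d-1$ with probability at least $\zeta^n/2-e^{-n/\epsilon}$. Choose $\epsilon$ so that also $e^{-1/\epsilon}\le\zeta/4$. A majority decides both the vote and the rounded median. □

For averaging we take $\epsilon=1/(200D^2)$. What matters now is the cost of producing very large local estimates.

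**Lemma 5.** *If $k\ge128$ and $C_d\le L\le D$, then*

$$\frac1n\sum_i\mathbb Q(d_i^+>L)\le C_d\Big(\frac h{\ln L}+\frac1{L^2}\Big).$$

**Lemma 6.** *If $D\ge C_d$, then with $\lambda^n$-probability at least $\exp(-C_dn\ln D/D)$, at least $2dn/D$ indices have $d_i^-\ge D$.*

*Proof of Theorem 2.* Let $W=\frac1n\sum_i\max_\pm|(d_i^\pm\wedge D)-d|$, and let $L_0\ge d$ be large. By (2), the $i$th term is at most

$$\tfrac18+L_0\,\mathbb I_{\{i\text{ is not $d$-regular}\}}+\big((d_i^+\wedge D)-L_0\big)_+.$$

Apply Lemma 3, and integrate Lemma 5 over $L\in[L_0,D]$. This gives

$$\mathbb E_{\mathbb Q}W\le\tfrac18+CL_0\big(\sqrt h+e^{-ck/d^2}\big)+C_d\Big(\frac{hD}{\ln D}+\frac1{L_0}\Big).$$

Choose $L_0$ and then the lower bound on $k$, both depending only on $d$, so that the terms without $h$ sum to at most $1/4$. Conditioning on $\{W\ge3/8\}$ then forces $h\ge c_d\ln D/D$. If $W<3/8$ and the conclusion of Lemma 1 holds, the unrounded average is within $W+\epsilon D<1/2$ of $d$. This proves the upper bound.

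On the events of Lemmas 1 and 6, the unrounded average is at least $2d-\epsilon D>d+1/2$. The failure probability $e^{-200D^2n}$ in Lemma 1 is negligible beside the probability in Lemma 6. This proves the lower bound. □

## 5. Experimental Results

We ran no new experiments, but Theorem 3 can be compared with those of Farahmand et al. (2007), who used $k=\lceil2\ln n\rceil$. They report the following percentages of correct outcomes for voting on spheres.

| Data set | $\kappa d$ | $n=1000$ ($k=14$) | $n=5000$ ($k=18$) |
|---|---|---|---|
| $S^1$ | 5.4 | 100 | 100 |
| $S^3$ | 16.3 | 19 | 62 |
| $S^5$ | 27.2 | 2 | 0 |
| $S^7$ | 38.1 | 1 | 0 |

In these cells, voting succeeds in most runs exactly when $k>\kappa d$. The comparison is only illustrative, since the theorem is asymptotic and contains an unspecified additive constant.

## 6. Conclusions

With enough neighbors, the error exponent of voting lies between two universal constants, while that of averaging decays like $\ln D/D$. With fewer than about $5.44d$ neighbors, voting is inconsistent. We have not determined the exponent of voting for $\kappa d<k\ll d^2$, and our constants are far from optimal. An explicit $p_0$ under reach and smoothness assumptions would also be useful.

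## A. Proof of Lemma 1

We use the lemma of Stone (1977): in a finite subset of $\mathbb R^m$, each point is among the $l$ nearest neighbors of at most $\gamma_ml$ others, where $\gamma_m$ depends only on $m$. It also holds on $\mathbb T$, as one sees by lifting all points to their representatives nearest the given point.

Fix $\delta>0$. Locally, $M$ is a graph over its tangent space, so it has charts that distort Euclidean distances by at most $e^{\pm\epsilon}$. By inner regularity, finitely many such charts with disjoint images carry all but an arbitrarily small mass. In these charts, approximate the density of $\mu$ in $L^1$ by a step function of mass at most one, supported on finitely many disjoint closed cubes.

Dilate each cube so that its volume equals its mass. For a large integer $q$, cut the dilated cubes into cubes of side $1/q$, discard the remainders, and trim each piece slightly. There are at most $q^d$ pieces, so they fit into distinct cells of the $1/q$-grid of $\mathbb T$.

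We obtain disjoint compact pieces $L_j\subset\mathbb T$ and a map $\Phi:L=\bigcup L_j\to M$ with three properties:

- The images $\Phi(L_j)$ are disjoint and compact.
- On $L_j$, the map multiplies distances by a constant $\sigma_j$, up to a factor $e^{\pm\epsilon}$.
- The density of the image of $\lambda|_L$ is within $\delta$ of that of $\mu$ in $L^1$.

We can therefore draw independent pairs $(X_i,Y_i)$ such that, with probability at least $1-\delta$, $Y_i\in L$ and $X_i=\Phi(Y_i)$. Call such an index *matched*.

Let $\Delta>0$ be smaller than all distances between distinct pieces and between distinct images. Call $i$ *good* if it is matched and, in both samples, its $2k$ nearest neighbors are at distance less than $\Delta$ and include at most $b$ unmatched points.

Let $i$ be good, with $Y_i\in L_j$. Let $t_l$ and $t_l'$ be the $l$th smallest distances from $X_i$ and $Y_i$ to the other matched points of that piece. For $l\le k$,

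$$r_l\le t_l\le r_{l+b},\qquad s_l\le t'_l\le s_{l+b},\qquad e^{-\epsilon}\le t_l/(\sigma_jt_l')\le e^\epsilon.$$

Thus $e^{-\epsilon}s_{l-b}\le r_l/\sigma_j\le e^\epsilon s_{l+b}$ for $l=k/2,k$. This gives $d_i^-\le\hat d_i\le d_i^+$.

It remains to count the other indices. Cover $\Phi(L)$ and $\mathbb T$ by a total of $N$ sets of diameter less than $\Delta$. A matched point that violates the distance condition lies in one of these sets holding at most $2k$ points. So if $u$ indices are unmatched, Stone's lemma bounds the number that are not good by

$$u+2kN+2(\gamma_D+\gamma_d)u/\epsilon.$$

This is at most $\epsilon n$ when $k/n\le\epsilon/(4N)$ and $u\le\beta n$, for a $\beta>0$ that does not depend on $\delta$. Finally, $\mathbb P(u>\beta n)\le2^n\delta^{\beta n}\le e^{-n/\epsilon}$ if $\delta$ was chosen small enough. □

## B. Proof of Lemma 2

Write $H=H(f)$, which we may assume finite. We use the standard inequalities $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ (Pinsker) and $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

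By the triangle inequality, it suffices to prove the bound $40(\sqrt H+H)/d$ for $r<r'\le e^{1/d}r$. For $d\le5$ this follows from $\|S_rf-S_{r'}f\|_1\le2\|f-1\|_1\le2\sqrt{2H}$.

Let $d\ge6$, $m=\lfloor(d-2)/4\rfloor$ and $t=r/\sqrt{2m}$. Then $m+1\ge d/5$ and $r'^2-r^2\le4r^2/d\le(2t)^2$. Apply a uniformly random rotation to $2m+1$ mutually orthogonal oriented planes, obtaining $E_{-m},\dots,E_m$. Given the planes, let the $Z_j$ be independent and uniform on the circles of radius $t$ in the $E_j$. Let $A_j$ be the operator that averages a function over translation by $Z_j$. For a test function $|\phi|\le1$, put

$$g=A_1\cdots A_mf,\qquad\psi=\sqrt g,\qquad u=A_{-1}\cdots A_{-m}\phi.$$

A vector subscript denotes translation, as in $g_z(x)=g(x+z)$.

Let $Z=Z_0$, and let $Z'$ be $Z$ rotated within $E_0$ so that $\|Z-Z'\|^2=r'^2-r^2$. The vector $\sum_{j>0}Z_j-\sum_{j<0}Z_j$ has length $r$ and a rotation-invariant law. After adding $\pm(Z-Z')$, it has length $r'$ and its law is still rotation-invariant. Expanding the product below therefore gives

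$$\int\phi\,(S_rf-S_{r'}f)=\frac12\,\mathbb E\int(u_Z-u_{Z'})(g_Z-g_{Z'}).\tag{3}$$

We show that each factor contributes $m^{-1/2}$.

*The density.* For $0\le j\le m$, let $g^{(j)}=A_1\cdots A_jf$ and

$$\delta_j=\mathbb E\big[H(g^{(j)})-H(A_0g^{(j)})\big]=\mathbb E\,\mathrm{KL}\big(g^{(j)}_Z\,\big\|\,A_0g^{(j)}\big).$$

The operators commute with translations, so data processing gives $\delta_{j+1}\le\delta_j$. The planes are exchangeable, so $\sum_j\delta_j$ telescopes to $H-\mathbb EH(A_0g)\le H$. Hence

$$\mathbb E\big\|\psi_Z-\sqrt{A_0g}\big\|_2^2\le\delta_m\le H/(m+1).$$

The same holds with $Z$ replaced by any fixed rotation of it within $E_0$. Consequently

$$\mathbb E\|\psi_Z-\psi_{Z'}\|_2^2\le\frac{4H}{m+1},\qquad\mathbb E\|\psi_Z-\psi\|_2^2\le\frac{4H}{m+1}.\tag{4}$$

For the second bound, apply the first to the rotation $Z''$ of $Z$ by $60^\circ$. Given the planes, $Z-Z''$ has the same law as $Z$.

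*The test function.* Fix $x$ and the planes, and let $F=\phi(x+Z_0+Z_{-1}+\dots+Z_{-m})$. By independence and Bessel's inequality, $\sum_{j\le0}\mathrm{Var}(\mathbb E[F\mid Z_j])\le1$. The term $j=0$ is the variance of $u(x+Z)$. Given $E_1,\dots,E_m$, the remaining planes are exchangeable, so this term has conditional mean at most $1/(m+1)$. Since $g$ is a density determined by $E_1,\dots,E_m$,

$$\mathbb E\int g\,(u_Z-u_{Z'})^2\le\frac4{m+1}.\tag{5}$$

Now insert into (3) the identity

$$g_Z-g_{Z'}=2\psi(\psi_Z-\psi_{Z'})+(\psi_Z-\psi)^2-(\psi_{Z'}-\psi)^2.$$

Use Cauchy–Schwarz on the first term and $|u_Z-u_{Z'}|\le2$ on the other two. By (4) and (5), the right side of (3) is at most $(4\sqrt H+8H)/(m+1)$. Taking the supremum over $\phi$ finishes the proof. □

## C. Proof of Lemma 3

We may assume $h\le1$. Expectations are under $\mathbb Q$. Let $\omega_d$ be the volume of the unit ball, and define $\rho$ by $\omega_d\rho^d=k/n$. Let $B_v(x)$ be the closed ball of radius $v^{1/d}\rho$ about $x$, which has volume $vk/n$. The only smallness condition needed here is $4^{1/d}\rho<1/2$.

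Let $f_j$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and let $h_j=\mathbb EH(f_j)$. The chain rule gives $\sum_jh_j\le hn$.

Fix $i$. We count the earlier and later neighbors of $Y_i$ separately. For $x\in\mathbb T$ and $0\le v\le4$, put

$$N(x,v)=\frac1k\#\{j<i:Y_j\in B_v(x)\},\qquad a(x)=\frac1n\sum_{j<i}S_\rho f_j(x),$$

$$\bar N(x,v)=\frac1k\sum_{j<i}\int_{B_v(x)}f_j=\frac1n\sum_{j<i}\int_0^vS_{w^{1/d}\rho}f_j(x)\,dw.$$

Lemma 2 and Jensen's inequality give

$$\mathbb E\int\sup_{v\le4}|\bar N-av|\,dx\le\frac{40}d(\sqrt h+h)\int_0^4(1+|\ln w|)\,dw\le\frac{C\sqrt h}d.$$

Pinsker's inequality gives $\mathbb E\int|a-(i-1)/n|\,dx\le\sqrt{2h}$. Let $\alpha=\theta/22$, and let $G_x$ be the event

$$\sup_{v\le4}|\bar N(x,v)-a(x)v|\le\alpha,\qquad|a(x)-(i-1)/n|\le1/8.$$

Since $\alpha$ is a constant multiple of $1/d$, Markov's inequality gives $\int\mathbb Q(G_x^c)\,dx\le C\sqrt h$.

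To compare $N$ with $\bar N$ we use the inequality of Freedman (1975). A sum $S$ of martingale differences bounded by one, with total conditional variance $V$, satisfies

$$\mathbb Q(|S|\ge t,\ V\le\sigma^2)\le2\exp\big(-t^2/(2\sigma^2+2t/3)\big).$$

Fix $x$, and consider the dyadic subintervals $I$ of $(0,4]$ with $|I|=4\cdot2^{-l}\ge\alpha$. The increment of $k(N-\bar N)$ over $I$ is such a sum. Its conditional variance is at most the increment of $k\bar N$, which on $G_x$ is at most $k(\frac98|I|+2\alpha)\le4k|I|$. Take $t=k\alpha2^{-l/4}\le k|I|$. The probability that $G_x$ holds and some increment exceeds its threshold in absolute value is at most

$$\sum_{l\ge0}2^{l+1}\exp(-k\alpha^22^{l/2}/36)\le Ce^{-ck/d^2}.$$

If $G_x$ holds and no increment does so, then $|N-\bar N|\le\alpha\sum_l2^{-l/4}\le7\alpha$ on a grid of mesh less than $2\alpha$. Monotonicity of $N$ then yields

$$\sup_{v\le4}|N(x,v)-a(x)v|\le11\alpha=\theta/2,\qquad|a(x)-(i-1)/n|\le1/8.\tag{6}$$

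Let $\Lambda$ be the set of $x$ where (6) fails. It is determined by $Y_1,\dots,Y_{i-1}$, so Pinsker's inequality gives

$$\mathbb Q(Y_i\in\Lambda)=\mathbb E\int_\Lambda f_i\le\mathbb E\lambda(\Lambda)+\sqrt{h_i}\le C\sqrt h+Ce^{-ck/d^2}+\sqrt{h_i}.$$

The last term averages over $i$ to at most $\sqrt h$. The same argument, with the sample revealed in reverse order, handles the neighbors $j>i$.

If both versions of (6) hold at $Y_i$, adding them gives an $\bar a\ge(n-1)/n-1/4\ge1/2$ with

$$\sup_{v\le4}\Big|\frac1k\#\{j\ne i:Y_j\in B_v(Y_i)\}-\bar av\Big|\le\theta.$$

For $l\le k+b$, it follows that $v_l=(s_l/\rho)^d\le4$. Evaluating at $v_l$ and just below it gives $|\bar av_l-l/k|\le\theta$. So $i$ is $d$-regular. □

## D. Proof of Lemma 4

We confine the sample to a stack of thin slabs. Let $K\ge20$ be large and $\zeta\le1/(32K)$ small, both universal and to be chosen.

For $\ell=1/N$ with $N\in\mathbb N^+$, define $R$ by $\ell\omega_{d-1}R^{d-1}=k/n$. The ratio $\ell/R$ is proportional to $N^{-d/(d-1)}$, and it is large at $N=1$ when $k/n$ is small. So we can choose $N$ with $K\le\ell\sqrt d/R\le4K$. For small $k/n$ we then have $4R<1/2$.

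Let $\Sigma\subset\mathbb T$ consist of the points whose first coordinate lies in $\ell\mathbb Z+[0,\zeta\ell]$. The whole sample falls in $\Sigma$ with probability $\zeta^n$. Given this, it is i.i.d. with the uniform law $\nu$ on $\Sigma$. For $x\in\Sigma$ and $r\in[R/4,4R]$,

$$\frac nk\nu(B(x,r))=\Big(\frac rR\Big)^{d-1}G(r),\qquad G(r)=\sum_{j\in\mathbb Z}\frac1{\zeta\ell}\int_{T_j}\Big(1-\frac{t^2}{r^2}\Big)_+^{(d-1)/2}dt.$$

Here the $T_j$ are intervals of length $\zeta\ell$, with $|t|\le\zeta\ell$ on $T_0$ and $|t|\ge|j|\ell/2$ on the others. Put $z=d\cdot t^2/r^2$.

On $T_0$ we have $z\le(16K\zeta)^2$. There the integrand lies in $[1-z,1]$, and its derivative in $\ln r$ lies in $[0,2z]$. On the other intervals $z\ge j^2K^2/64$. They contribute nothing if $d\le5$. If $d\ge6$, the integrand and its derivative in $\ln r$ both lie in $[0,(1+z)e^{-z/4}]$.

Choosing $K$ and then $\zeta$, we obtain $|G-1|\le10^{-4}$ and $|rG'|\le10^{-4}$ on $[R/4,4R]$. Hence, for $v=(r/R)^{d-1}\in[1/4,4]$,

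$$\Big|\frac nk\nu(B(x,r))-G(R)v\Big|\le\frac{4\cdot10^{-4}\ln4}{d-1}\le\frac\theta2.\tag{7}$$

Given $Y_i=x$, the variable $\nu(B(x,s_l))$ is the $l$th smallest of $n-1$ independent uniform variables. It has mean $l/n$ and variance at most $l/n^2$. By Chebyshev's inequality, $|\frac nk\nu(B(x,s_l))-l/k|\le\theta/2$ holds for all four ranks with probability at least $1-32/(k\theta^2)\ge7/8$.

In that case monotonicity places the four radii in the range of (7), so $i$ is $(d-1)$-regular. By Markov's inequality, at most $n/4$ indices fail with conditional probability at least $1/2$. □

## E. Proof of Lemma 5

Keep the notation of Appendix C, assume $D\rho<1/2$, and put $V=L^{1/4}$. We treat three kinds of index in turn.

*Sparse points.* Call $i$ sparse if $s_k(i)>V^{1/d}\rho$. Partition $\mathbb T$ into equal cubes of diameter at most $V^{1/d}\rho$, each with mean count $m\ge c_dVk\ge2k$ under $\lambda^n$. Let $J$ be the number of cubes holding at most $k$ points. At most $kJ$ points are sparse.

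By Chernoff's bound, a given cube is counted in $J$ with $\lambda^n$-probability at most $e^{-m/8}$. Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998), so the mean of a product of nonnegative decreasing functions of distinct counts is at most the product of the means. Thus $\ln\mathbb E_{\lambda^n}e^{mJ/16}\le ne^{-m/16}$. The inequality $\mathbb E_{\mathbb Q}F\le hn+\ln\mathbb E_{\lambda^n}e^F$ now gives

$$\mathbb E_{\mathbb Q}\frac{kJ}n\le\frac{16k}m\big(h+e^{-m/16}\big)\le C_d\Big(\frac h{\ln L}+\frac1{L^2}\Big).$$

*Heavy points.* Call $j$ heavy if $f_j(Y_j)>V$, or if this holds for the conditional density in the reverse order. The function $y\ln y-y+1$ is nonnegative, and it is at least $y(\ln V-1)$ for $y>V$. So the expected number of heavy points is at most $2hn/(\ln V-1)$. By Stone's lemma, at most $12\gamma_d$ times as many points have $k/12$ or more heavy points among their $k$ nearest neighbors. Together these two groups contribute $C_dh/\ln L$.

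*The remaining points.* If $d_i^+>L$, then $\ln(s_{k-b}/s_{k/2+b})\le1/L$. So at least $k/3$ of the $k$ nearest neighbors of $Y_i$ lie at distances in $[e^{-1/L}s_{k-b},s_{k-b}]$. At least $k/4$ of these are not heavy. Hence at least $k/8$ non-heavy ones precede $i$, or at least $k/8$ follow it. The two cases are symmetric, and we treat the first.

Since $i$ is not sparse, this shell has length at most $Vd/L$ in the volume parameter $v\le V$. It therefore lies within one of at most $L$ fixed intervals of length $2Vd/L$.

Fix a center $x$ and one such interval. Given its predecessors, $Y_j$ lands in the corresponding shell with $f_j(Y_j)\le V$ with probability at most $2dk/(n\sqrt L)$. A union bound over sets of $\lceil k/8\rceil$ indices shows that this happens $k/8$ times or more with probability at most

$$(16ed/\sqrt L)^{k/8}\le L^{-4},$$

provided $L\ge(16ed)^4$.

Let $\Lambda$ be the set of centers for which this occurs among the indices $j<i$, for some interval. It is determined by $Y_1,\dots,Y_{i-1}$, and $\mathbb E_{\mathbb Q}\lambda(\Lambda)\le L^{-3}$. Therefore $\mathbb Q(Y_i\in\Lambda,\ f_i(Y_i)\le V)\le VL^{-3}\le L^{-2}$. Adding the three contributions proves the lemma. □

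## F. Proof of Lemma 6

Put $q=\lceil k/4\rceil$, $g=\lceil4dn/(qD)\rceil$ and $m=6qg$. Then $24dn/D\le m\le48dn/D\le n$. Let $\sigma=(k/n)^{1/d}/400$, and choose $g\le n/k$ disjoint cubes of side $4\sigma$. Each has volume at most $k/(100n)$. In each cube mark two balls of radius $\sigma/(20D)$, one at the center and one centered at distance $\sigma$ from it.

Require the first $m$ sample points to put exactly $q$ points in each central ball and $5q$ in each outer ball. A marked ball has volume $\beta=c_dD^{-d}k/n$, so this event has probability

$$\frac{m!\,\beta^m}{(q!\,(5q)!)^g}\ge\Big(\frac{m\beta}{5eq}\Big)^m\ge(c_dD^{-d-1})^m\ge\exp\Big(-C_d\frac{n\ln D}D\Big).$$

Call a cube clean if it receives at most $k/8$ of the other $n-m$ points. Two applications of Markov's inequality show that at least half of the cubes are clean with probability at least $0.84$. This event is independent of the first $m$ points.

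Let $Y_i$ be one of the $q$ points planted in the central ball of a clean cube. Fewer than $3k/8$ other points are closer to it than $\sigma(1-0.1/D)$. At least $5q\ge k+b$ are within $\sigma(1+0.1/D)$. Hence $\ln(s_{k+b}/s_{k/2-b})+2\epsilon\le0.22/D$, and $d_i^-\ge D$. There are at least $qg/2\ge2dn/D$ such points. □

## G. Proof of Theorem 3

By Lebesgue differentiation in charts, for $\mu$-almost every $x$ we have $\mu(B(x,r))\sim\eta(x)r^d$ as $r\to0$, with $0<\eta(x)<\infty$. Hence $(r_{k/2}/r_k)^d$ converges in law to a ratio of uniform order statistics, with distribution $\mathrm{Beta}(k/2,k/2)$. The limit law of $\hat d_i$ therefore has the density found by Benkő et al. (2022):

$$q(y)=\frac{T^2e^{-kT/2}(1-e^{-T})^{k/2-1}}{d\ln2\;\mathrm B(k/2,k/2)},\qquad T=\frac{d\ln2}y.$$

By Stone's lemma, moving one point changes at most $1+2\gamma_Dk$ votes. By the bounded differences inequality, the share of votes for $j$ then converges in probability to $\pi_j=\int_{j-1/2}^{j+1/2}q$. The total share of large $j$ is small, so it suffices to compare the $\pi_j$. Using $e^{-T}(1-e^{-T})\le1/4$ and Stirling's formula, we get $q\le C\sqrt k/d$. This proves the last claim of the theorem.

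The derivative of $\ln q$ with respect to $T$ is

$$\frac2T-\frac k2+\frac{k/2-1}{e^T-1},$$

which is decreasing. So $q$ is unimodal, and hence so are $y\mapsto\int_y^{y+1}q$ and the sequence $(\pi_j)$.

Let $s=k/(\kappa d)$, and suppose that $d$ exceeds a large constant. Expanding at $T=\ln2$ gives, uniformly in $k$ and $|u|\le3/2$,

$$(\ln q)'(d+u)=-\frac{2-\ln2}d\Big(1+2su+O\Big(\frac{1+s}d\Big)\Big).$$

Integrating, for $0<t\le1$ we get

$$\ln\frac{q(d\pm\frac12+t)}{q(d\pm\frac12-t)}=-\frac{2t(2-\ln2)}d\Big(1\pm s+O\Big(\frac{1+s}d\Big)\Big).$$

The plus sign gives $\pi_{d+1}<\pi_d$. The minus sign shows that $\pi_d-\pi_{d-1}$ has the sign of $s-1$ whenever $|k-\kappa d|\ge C$. So $d-1$ beats $d$ below the threshold. Above it, unimodality makes $d$ the unique maximizer.

For the finitely many remaining $d$, enlarge $C$. The range $k\le\kappa d-C$ becomes empty, and $k\ge C$ gives $\pi_d>1/2$, because the Beta law concentrates at $1/2$. □
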